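\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\risk}[1]{\widehat{\mathcal{L}}(#1)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Proof of the Convergence of Gradient Descent for Shallow Networks with Quadratic Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Gamarnik, K{\i}z{\i}lda\u{g} and Zadik on learning a shallow quadratic network with full-rank planted weights in dimension $d$. It says that an energy barrier in the empirical risk separates the planted weights from all rank-deficient matrices, and that gradient descent started below the barrier recovers the teacher in polynomial time. We give a short, self-contained proof.

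First, we show that the empirical risk is everywhere at least $8/9$ of the population risk. This takes one variance computation and one application of Hoeffding's inequality. No covering argument or random matrix theory is involved.

Next, we deduce the barrier, the convergence and the recovery bounds from this one inequality. The argument also gives more than the original statement. Eight finite moments suffice, order $d^4$ samples replace more than $d^{18}$, and the risk decays geometrically.
\end{abstract}

\tableofcontents

\section{Introduction}
Gradient descent often trains neural networks well although the objective is not convex. Networks with one hidden layer and quadratic activation are among the few for which one can prove this, and also prove that the trained network generalizes. Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{GKZ} did so for teachers of full rank. The purpose of this paper is to show that their theorem follows from a single elementary inequality.

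\subsection{Model, Contributions, and Comparison with Prior Work}

\paragraph{Model.}
Let $m\ge d\ge 2$. A network with weights $W\in\R^{m\times d}$ computes $f(W;X)=\|WX\|_2^2$. The teacher $W^*\in\R^{m\times d}$ has rank $d$, and we write
\[
\sigma\triangleq\sigma_{\min}(W^*),\qquad A_W\triangleq W^TW-(W^*)^TW^*.
\]
The learner sees i.i.d.\ copies $X_1,\dots,X_N$ of a random vector $X\in\R^d$, with labels $f(W^*;X_i)$. The error of $W$ on input $X$ is $X^TA_WX$, so the empirical and population risks are
\[
\risk{W}=\frac1N\sum_{i=1}^N(X_i^TA_WX_i)^2,\qquad
\mathcal L(W)=\E\big[(X^TA_WX)^2\big].
\]
Gradient descent with step size $\eta>0$ is the iteration $W_{k+1}=W_k-\eta\nabla\risk{W_k}$.

Unless stated otherwise, the coordinates $X(1),\dots,X(d)$ are i.i.d.\ and centered, and their moments $\mu_t=\E[X(1)^t]$ satisfy
\[
\mu_8<\infty,\qquad \kappa\triangleq\min\{\mu_4-\mu_2^2,\,2\mu_2^2\}>0.
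\]

\paragraph{Contributions.}
The main theorem of \cite{GKZ} is the guarantee for gradient descent on the empirical risk \cite[Theorem~2.6]{GKZ}, together with the energy barrier on which it rests \cite[Theorem~2.1]{GKZ}. We prove both, with the original threshold, step sizes, error bounds and probability. See Theorem~\ref{thm:GKZ}.

The only probabilistic step is the inequality $\widehat{\mathcal L}\ge\frac89\mathcal L$. To prove it, we split the sample into blocks of size of order $d^4$. On each block, the Euclidean error of the empirical fourth moments bounds the relative shortfall of the empirical risk, for all $W$ at once. This shortfall is small in expectation. It also never exceeds $1$, because a sum of squares is nonnegative. Hoeffding's inequality therefore applies to its average over the blocks.

\paragraph{Comparison with \cite{GKZ}.}
The original proof establishes four uniform estimates separately:
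\begin{enumerate}
\item a bound on $\|W\|_F$ below the barrier, from the concentration of sample covariance matrices;
\item the barrier, from a net for bounded rank-deficient matrices, a union bound and a perturbation estimate;
\item a lower bound on $\sigma_{\min}(W)$ below the barrier, from a second covering argument;
\item recovery of the weights, from a concentration theorem for matrices with independent rows and from spectral bounds for tensorized data proved in another paper.
\end{enumerate}
A compactness argument and a classification of the full-rank stationary points then give convergence. Here each of the four estimates is a one- or two-line consequence of inequality \eqref{eq:key} below. The same inequality gives a contraction at every step, which replaces the compactness argument and the classification.

We keep three ideas from \cite{GKZ}, and prove each of them again. They are the formula for the population risk, the bound $\|A_W\|_F\ge\sigma^2$ for rank-deficient $W$, and the use of the residual matrix in \eqref{eq:grad} to bound the risk by the gradient.

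\paragraph{Further relevant prior work.}
Soltanolkotabi, Javanmard and Lee \cite{SJL} and Du and Lee \cite{DL} studied the landscape of quadratic networks earlier. Sarao Mannelli, Vanden-Eijnden and Zdeborov\'a \cite{SVZ} obtain convergence of gradient flow from a random start through the stable manifold theorem, without a rate for the empirical risk.

It is well known that nonnegativity makes lower bounds on empirical quadratic forms easier than upper bounds; see Koltchinskii and Mendelson \cite{KM} and Oliveira \cite{Oli}. In fact, Oliveira's theorem and a fourth moment bound for quadratic forms, such as \cite[Proposition~4]{HL}, would give our key inequality with order $d^2$ samples. That route is sharper but considerably longer, as it passes through PAC-Bayesian smoothing, truncation and decoupling. Boosting confidence by splitting a sample into blocks is the idea behind the median of means \cite{NY}, and Mendelson \cite{Men} uses blocks for lower bounds on quadratic empirical processes. The passage from a gradient inequality to geometric convergence is due to Polyak \cite{Pol}; see also \cite{KNS}. Our proofs invoke none of these results.

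\paragraph{Paper organization.}
Section~\ref{sec:main} states the results, Section~\ref{sec:aux} states two lemmas, and Section~\ref{sec:proofs} contains all proofs. We also include a brief, independent proof of the sample size threshold \cite[Theorem~2.13]{GKZ}. The results of \cite{GKZ} on random teachers are not revisited.

\paragraph{Notation.}
$\mathcal S$ is the space of real symmetric $d\times d$ matrices. For matrices and tensors, $\ip{\cdot}{\cdot}$ is the entrywise inner product and $\|\cdot\|_F$ is its norm. The spectral norm is $\|\cdot\|$, and $[N]=\{1,\dots,N\}$. References to theorems and proofs in \cite{GKZ} are to the arXiv version.

\section{Main Results}\label{sec:main}
\subsection{Optimization Landscape}

\subsubsection*{The Energy Barrier}
We begin with the inequality that drives the paper.

\begin{theorem}\label{thm:barrier}
With probability at least $1-2\exp\big(-10^{-6}\kappa^2N/(\mu_8d^4)\big)$,
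\begin{equation}\label{eq:key}
\risk{W}\ \ge\ \tfrac89\mathcal L(W)\ \ge\ \tfrac89\kappa\|A_W\|_F^2
\qquad\text{for all }W\in\R^{m\times d}.
\end{equation}
When \eqref{eq:key} holds, every $W$ of rank less than $d$ has $\risk{W}\ge\frac89\kappa\sigma^4$.
\end{theorem}

The proof is in Section~\ref{pf:barrier}. The next two theorems are deterministic.

\subsubsection*{Approximate Stationary Points below the Barrier}
Below the level $\frac12\kappa\sigma^4$, the weights stay bounded and far from rank-deficient, and a small gradient forces them to be nearly optimal.

\begin{theorem}\label{thm:stationary}
Suppose that \eqref{eq:key} holds and that $\risk{W}\le\frac12\kappa\sigma^4$. Let $g=\|\nabla\risk{W}\|_F$.
\begin{itemize}
\item[(a)] We have $\|A_W\|_F\le\frac34\sigma^2$, $\ \sigma_{\min}(W)\ge\frac12\sigma$, $\ \|W\|_F\le2\|W^*\|_F$, and
\[
\|\nabla^2\risk{W}\|\le17\,\|W^*\|_F^2\cdot\frac1N\sum_{i=1}^N\|X_i\|_2^4 .
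\]
\item[(b)] We have
\[
\|A_W\|_F\le\frac{g}{\kappa\sigma}
\qquad\text{and}\qquad
\risk{W}\le\frac12\min\Big\{\sigma g,\ \frac{g^2}{\kappa\sigma^2}\Big\}.
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{pf:stationary}.

\subsubsection*{Convergence of Gradient Descent}
For a starting point $W_0$, set
\[
L\triangleq\sup\big\{\|\nabla^2\risk{W}\|:\ \risk{W}\le\risk{W_0}\big\}.
\]

\begin{theorem}\label{thm:gd}
Suppose that \eqref{eq:key} holds, that $\risk{W_0}\le\frac12\kappa\sigma^4$, and that $\eta L\le1$. Then
\[
\risk{W_k}\le e^{-\eta\kappa\sigma^2k}\,\risk{W_0}\qquad\text{for all }k\ge0 .
\]
Moreover, for every $\epsilon>0$ there is a $k\le\kappa\sigma^4/(\eta\epsilon^2)$ with $\|\nabla\risk{W_k}\|_F\le\epsilon$.
\end{theorem}

The proof is in Section~\ref{pf:gd}. By \eqref{eq:key}, the generalization error $\mathcal L(W_k)$ and the recovery error $\|A_{W_k}\|_F$ decay geometrically too.

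Specializing to sub-Gaussian data gives the theorem of \cite{GKZ} in its original parameters.

\begin{theorem}[{\cite[Theorems~2.1 and~2.6]{GKZ}}]\label{thm:GKZ}
Let $X$ have i.i.d.\ centered coordinates with $\PP(|X(1)|>t)\le e^{-Ct^2}$ for all $t\ge0$. Suppose that $X(1)$ stays centered when conditioned on $|X(1)|\le M$, for every $M>0$. Let $K_1,K_2>0$ and $\|W^*\|_F\le d^{K_2}$. Let $C_5$ be the value of $\kappa$ for the law of $X(1)$ conditioned on $|X(1)|\le d^{K_1}$.

There are $C_4,C'>0$, depending only on $C$ and the law of $X(1)$, such that the following holds with probability at least $1-p$, where
\[
p=\big(9d^{4K_1+4K_2+3}\big)^{d^2-1}
\Big(\exp\big(-C_4Nd^{-4K_1-4K_2-2}\big)+Nd\,e^{-Cd^{2K_1}}\Big).
\]
Every $W$ of rank less than $d$ has $\risk{W}\ge\frac12C_5\sigma^4$. Furthermore, whenever $\risk{W_0}<\frac12C_5\sigma^4$, $\ 0<\eta<1/(2L)$ and $\epsilon>0$:
\begin{itemize}
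\item[(a)] Every $W$ with $\risk{W}\le\risk{W_0}$ has $\|W\|_F\le d^{K_2+1}$, and $L\le17d^{4K_1+2K_2+2}$.
\item[(b)] Within $\mu_4d^{4K_2}/(\eta\epsilon^2)$ steps, gradient descent reaches a full-rank $W$ with
\[
\|\nabla\risk{W}\|_F\le\epsilon\qquad\text{and}\qquad\risk{W}\le32\epsilon\sigma^{-2}d^{4K_2+4}.
\]
\item[(c)] This $W$ satisfies
\[
\|A_W\|_F\le C'\sqrt\epsilon\,d^{K_1+2K_2+7}\sigma^{-1},\qquad
\mathcal L(W)\le2(C')^2\mu_2^2\,\epsilon\,d^{2K_1+4K_2+15}\sigma^{-1}.
\]
\item[(d)] $\lim_{k\to\infty}\risk{W_k}=\min_W\risk{W}=0$.
\end{itemize}
\end{theorem}

The proof, in Section~\ref{pf:GKZ}, only matches parameters. The statement is slightly stronger than the original, which has one more term in the failure probability and requires $N\ge d^{18+8K_1/3}$ in part (c).

We have made two conventions of \cite{GKZ} explicit. First, the running time in (b) is ${\rm poly}(\epsilon^{-1},d)$ provided $1/\eta$ is polynomial in $d$. Part (a) allows such a choice, and the original proof makes it as well. Second, the constants depend on the coordinate law. This is unavoidable: if the coordinates vanish with probability close enough to one, so does the whole sample.

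\subsection{Critical Number of Training Samples}
For exact interpolation, a dimension count takes the place of \eqref{eq:key}. Let $N^*=\dim\mathcal S=d(d+1)/2$. In the next statement, only the listed assumptions on $X$ are in force.

\begin{theorem}[{\cite[Theorem~2.13]{GKZ}}]\label{thm:samples}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that $X$ has a density and $N\ge N^*$. Almost surely, every network $W$ of any width with $\risk{W}=0$ satisfies $f(W;x)=f(W^*;x)$ for all $x\in\R^d$.
\item[(b)] Suppose that $X$ has i.i.d.\ centered coordinates with $\mu_4<\infty$, and $N<N^*$. Then some $W\in\R^{m\times d}$ has $\risk{W}=0$ and $\mathcal L(W)\ge\kappa\sigma^4$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{pf:samples}.

\section{Auxiliary Results}\label{sec:aux}
For $A\in\mathcal S$ and a nonempty $B\subseteq[N]$, define
\[
Q(A)\triangleq\E\big[(X^TAX)^2\big],\qquad
Q_B(A)\triangleq\frac1{|B|}\sum_{i\in B}(X_i^TAX_i)^2 .
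\]
Thus $\mathcal L(W)=Q(A_W)$ and $\risk{W}=Q_{[N]}(A_W)$. The first lemma is a known computation; see \cite[Theorem~3.1]{GKZ} and \cite{KS}.

\begin{lemma}\label{lem:pop}
If $X$ has i.i.d.\ centered coordinates with $\mu_4<\infty$, then $Q(A)\ge\kappa\|A\|_F^2$ for all $A\in\mathcal S$.
\end{lemma}

The second lemma passes from the population to the sample.

\begin{lemma}\label{lem:blocks}
With probability at least $1-2\exp\big(-10^{-6}\kappa^2N/(\mu_8d^4)\big)$, we have $Q_{[N]}(A)\ge\frac89Q(A)$ for all $A\in\mathcal S$.
\end{lemma}

The only result we quote is Hoeffding's inequality \cite{Hoe}. For independent random variables $\delta_j\in[0,1]$, fixed weights $w_j>0$ and $t>0$, it states that
\begin{equation}\label{eq:hoeffding}
\PP\Big(\sum_jw_j(\delta_j-\E\delta_j)\ge t\Big)\le\exp\Big(-2t^2\Big/\sum_jw_j^2\Big).
\end{equation}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of Auxiliary Results}

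\subsubsection*{Proof of Lemma~\ref{lem:pop}}
Write
\[
X^TAX=\mu_2\,{\rm trace}(A)+\sum_jA_{jj}\big(X(j)^2-\mu_2\big)+2\sum_{j<k}A_{jk}X(j)X(k).
\]
The coordinates are independent and centered, so the summands are pairwise orthogonal in $L^2$. Hence
\[
Q(A)=\mu_2^2\,{\rm trace}(A)^2+(\mu_4-\mu_2^2)\sum_jA_{jj}^2+2\mu_2^2\sum_{j\ne k}A_{jk}^2,
\]
which is at least $\kappa\|A\|_F^2$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:blocks}}
Let $n=\lceil18^2\mu_8d^4/\kappa^2\rceil$. Since $\kappa^2\le\mu_4^2\le\mu_8$, we have $18^2n\le10^6\mu_8d^4/\kappa^2$. It is therefore enough to bound the failure probability by $2\exp(-N/(18^2n))$. This bound exceeds $1$ if $N<n$. So assume $N\ge n$, and partition $[N]$ into blocks $B$ with $n\le|B|<2n$.

For each block, set
\[
T_B=\frac1{|B|}\sum_{i\in B}X_i^{\otimes4}-\E X^{\otimes4}\in\R^{d^4},
\qquad
\delta_B=\min\{1,\ \|T_B\|_F/\kappa\}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:pop},
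\[
Q_B(A)-Q(A)=\ip{T_B}{A\otimes A}\ge-\|T_B\|_F\|A\|_F^2\ge-\frac{\|T_B\|_F}{\kappa}\,Q(A).
\]
Since also $Q_B(A)\ge0$, we get $Q_B(A)\ge(1-\delta_B)Q(A)$. Averaging over the blocks with weights $w_B=|B|/N$ gives
\begin{equation}\label{eq:average}
Q_{[N]}(A)\ge\Big(1-\sum_Bw_B\delta_B\Big)Q(A)\qquad\text{for all }A\in\mathcal S.
\end{equation}

Now $T_B$ is an average of $|B|$ i.i.d.\ centered vectors, and $\|X^{\otimes4}\|_F^2=\|X\|_2^8\le d^3\sum_jX(j)^8$. Therefore
\[
\E\|T_B\|_F^2\le\frac{\mu_8d^4}{n}\le\Big(\frac{\kappa}{18}\Big)^2,
\qquad\text{and so}\qquad \E\delta_B\le\frac1{18}.
\]
The $\delta_B$ are independent and lie in $[0,1]$, and $\sum_Bw_B^2\le\max_Bw_B\le2n/N$. By \eqref{eq:hoeffding} with $t=1/18$, the sum in \eqref{eq:average} exceeds $1/9$ with probability at most $\exp(-N/(18^2n))$. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{pf:barrier}
The two lemmas with $A=A_W$ give \eqref{eq:key}. If $Wv=0$ for a unit vector $v$, then $\|A_W\|_F\ge|v^TA_Wv|=\|W^*v\|_2^2\ge\sigma^2$. Inserting this in \eqref{eq:key} gives the barrier. \qed

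\subsection{Proof of Theorem~\ref{thm:stationary}}\label{pf:stationary}
Let $r_i=X_i^TA_WX_i$ be the residuals.

\subsubsection*{Part (a)}
By \eqref{eq:key}, $\frac89\kappa\|A_W\|_F^2\le\frac12\kappa\sigma^4$, that is, $\|A_W\|_F\le\frac34\sigma^2$. For every $v\in\R^d$ we then have $|v^TA_Wv|\le\frac34\sigma^2\|v\|_2^2\le\frac34\|W^*v\|_2^2$, so
\[
\tfrac14\|W^*v\|_2^2\le\|Wv\|_2^2\le\tfrac74\|W^*v\|_2^2 .
\]
Hence $\sigma_{\min}(W)\ge\sigma/2$ and $\|W\|_F^2\le\frac74\|W^*\|_F^2$. Finally, for $\|V\|_F=1$,
\[
\frac{d^2}{dt^2}\risk{W+tV}\Big|_{t=0}
=\frac1N\sum_{i=1}^N\Big(8\ip{WX_i}{VX_i}^2+4r_i\|VX_i\|_2^2\Big).
\]
The $i$th summand has absolute value at most $(8\|W\|_F^2+4\|A_W\|_F)\|X_i\|_2^4\le17\|W^*\|_F^2\|X_i\|_2^4$.

\subsubsection*{Part (b)}
With $R=\frac1N\sum_ir_iX_iX_i^T$, we have
\begin{equation}\label{eq:grad}
\nabla\risk{W}=4WR\qquad\text{and}\qquad\risk{W}=\ip{R}{A_W}.
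\end{equation}
By part (a), $g\ge4\sigma_{\min}(W)\|R\|_F\ge2\sigma\|R\|_F$. Together with \eqref{eq:key} and Cauchy--Schwarz, this yields
\[
\tfrac89\kappa\|A_W\|_F^2\ \le\ \risk{W}\ \le\ \frac{g}{2\sigma}\|A_W\|_F .
\]
Comparing the outer terms gives $\|A_W\|_F\le g/(\kappa\sigma)$. Substituting this bound, or the bound $\|A_W\|_F\le\sigma^2$, on the right gives the two estimates for $\risk{W}$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}\label{pf:gd}
Let $g_k=\|\nabla\risk{W_k}\|_F$. We show by induction on $k$ the usual descent inequality
\begin{equation}\label{eq:descent}
\risk{W_{k+1}}\le\risk{W_k}-\tfrac12\eta g_k^2 .
\end{equation}
The earlier steps give $\risk{W_k}\le\risk{W_0}$, and we may assume $g_k>0$. Put $h(t)=\risk{W_k-t\nabla\risk{W_k}}$. Let $\tau$ be the largest number in $[0,\eta]$ such that $h\le h(0)$ on $[0,\tau]$. It is positive because $h'(0)=-g_k^2<0$. On $[0,\tau]$ the definition of $L$ gives $h''\le Lg_k^2$, so
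\[
h(\tau)\le h(0)-\tau g_k^2+\tfrac12L\tau^2g_k^2\le h(0)-\tfrac12\tau g_k^2<h(0).
\]
By continuity, the strict inequality forces $\tau=\eta$. This proves \eqref{eq:descent}.

Theorem~\ref{thm:stationary}(b) now applies to every iterate and gives $g_k^2\ge2\kappa\sigma^2\risk{W_k}$. Hence
\[
\risk{W_{k+1}}\le(1-\eta\kappa\sigma^2)\risk{W_k}\le e^{-\eta\kappa\sigma^2}\risk{W_k}.
\]
Finally, if $g_0,\dots,g_{k-1}$ all exceed $\epsilon$, summing \eqref{eq:descent} gives $\frac12k\eta\epsilon^2\le\risk{W_0}\le\frac12\kappa\sigma^4$. \qed

\subsection{Proof of Theorem~\ref{thm:GKZ}}\label{pf:GKZ}
If $\kappa=0$, then $X(1)^2$ is almost surely constant, so $C_5=0$ and there is nothing to prove. Assume $\kappa>0$, and take
\[
C_4=\frac{10^{-6}\kappa^2}{(1+C)\mu_8},\qquad (C')^2=\frac{\mu_4}{\kappa\mu_2^2}\ge\frac1\kappa .
\]

\paragraph{The event.}
Let $\mathcal F$ be the event that $|X_i(j)|\le d^{K_1}$ for all $i,j$. Given $\mathcal F$, the coordinates are still i.i.d.\ and centered, and their even moments are no larger than before. If $C_5\le\kappa$, apply Theorem~\ref{thm:barrier} as it stands. Otherwise apply it conditionally on $\mathcal F$. In both cases, outside an event of probability at most
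\begin{equation}\label{eq:failure}
2\exp\big(-(1+C)C_4N/d^4\big)+Nd\,e^{-Cd^{2K_1}},
\end{equation}
$\mathcal F$ occurs, and the barrier and Theorems~\ref{thm:stationary} and~\ref{thm:gd} hold with $\max\{\kappa,C_5\}$ in place of $\kappa$. This number lies between $\kappa$ and $\mu_4$.

We may assume $p<1$. Then $9^{d^2-1}e^{-Cd^{2K_1}}<1$, so $d^2\le1+Cd^{2K_1}$, and hence $d^4\le(1+C)d^{4K_1+4K_2+2}$. Since the first factor of $p$ exceeds $2$, the quantity \eqref{eq:failure} is at most $p$.

\paragraph{The bounds.}
The claimed barrier follows at once. Part (a) follows from Theorem~\ref{thm:stationary}(a), as $d\ge2$ and $\|X_i\|_2^4\le d^{4K_1+2}$ on $\mathcal F$. Part (d) and the number of steps in (b) follow from Theorem~\ref{thm:gd}, as $\sigma\le d^{K_2}$.

Let $W$ be an iterate with $\|\nabla\risk{W}\|_F\le\epsilon$. By Theorem~\ref{thm:stationary}, it has full rank and satisfies
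\[
\risk{W}\le\sigma\epsilon\le\epsilon\,\sigma^{-2}d^{3K_2},
\qquad
\|A_W\|_F^2\le\sigma^2\cdot\frac{\epsilon}{\kappa\sigma}=\frac{\sigma\epsilon}{\kappa}\le(C')^2\epsilon\,\sigma^{-2}d^{3K_2}.
\]
Under the original, unconditioned law of $X$, its population risk therefore obeys
\[
\mathcal L(W)\le\E\|X\|_2^4\cdot\|A_W\|_F^2\le\mu_4d^2\,\frac{\sigma\epsilon}{\kappa}
\le(C')^2\mu_2^2\,\epsilon\,\sigma^{-1}d^{2K_2+2}.
\]
These three bounds imply those in (b) and (c). \qed

\subsection{Proof of Theorem~\ref{thm:samples}}\label{pf:samples}
Let $\mathcal K_i=\{A\in\mathcal S: X_j^TAX_j=0\text{ for all }j\le i\}$. Then $\dim\mathcal K_0=N^*$, and $\risk{W}=0$ exactly when $A_W\in\mathcal K_N$.
\begin{itemize}
\item[(a)] Condition on $X_1,\dots,X_i$, and suppose that $\mathcal K_i$ contains some $A\ne0$. Choose $v$ with $v^TAv\ne0$. Every line parallel to $v$ meets $\{x:x^TAx=0\}$ in at most two points, so this set has Lebesgue measure zero. Thus $A\notin\mathcal K_{i+1}$ almost surely. The dimension therefore drops at every step until it reaches zero, and $\mathcal K_N=\{0\}$ almost surely.
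\item[(b)] We use the perturbation from \cite{GKZ}. Since $\dim\mathcal K_N\ge N^*-N>0$, there is an $A\in\mathcal K_N$ with $\|A\|_F=\sigma^2$. The matrix $(W^*)^TW^*+A$ is positive semidefinite. Let $W$ be its square root, padded with $m-d$ zero rows. Then $A_W=A$, so $\risk{W}=0$, while $\mathcal L(W)\ge\kappa\sigma^4$ by Lemma~\ref{lem:pop}. \qed
\end{itemize}

\end{document}
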